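# A Computational and Statistical Gap in One-Bit Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-bit completion of a $d\times d$ matrix of rank $r$ under uniform sampling, with no upper bound on the signal-to-noise ratio. Exhaustive search predicts the signs accurately from $O(rd)$ observations. We show that low-degree estimators are governed by a different quantity: the largest stable rank $N(r)$ of the sign pattern of a rank-$r$ matrix. A semidefinite program beats random guessing from $CN(r)d$ noiseless observations, while no estimator of degree $d^{1/40}$ does so from $N(r)d/8$ observations. We prove that $N(r)\gtrsim r^{1.3}$, so the gap is polynomial. The gap persists for the logistic and probit models with incoherent, well-conditioned matrices. In addition, we answer a question of Wang, Zhang and Gu (2016) by showing that the factorized logistic likelihood has spurious local minima. They occur at every width $k\ge6$, for a suitable true matrix of rank six. At width of order $r^{1.26}$, they can be almost as bad as random guessing.

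## 1 Introduction

Binary ratings, votes and network links are often modeled as noisy signs of the entries of a low-rank matrix $\mathbf X^*$ (Davenport et al., 2014). When the entries are observed directly, computation costs almost nothing in sample size: an incoherent matrix can be completed efficiently from $rd\,\mathrm{polylog}(d)$ entries (Recht, 2011). Wang, Zhang and Gu (2016) developed a framework in which one gradient method treats real-valued and one-bit observations alike.

For one-bit observations, their guarantees depend on $\alpha=\|\mathbf X^*\|_\infty$. The logistic loss has condition number $\cosh^2(\alpha/2)$ on $[-\alpha,\alpha]$, and their initialization needs a condition number below $4/3$. Reliable labels, which correspond to large $\alpha$, are therefore excluded. Some restriction is needed to estimate the magnitudes of the entries, but none is needed to predict their signs (Srebro et al., 2004). This leaves two questions.

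1. Can the signs be predicted efficiently from about $rd$ observations at every signal-to-noise ratio?
2. Is every local minimum of the factorized one-bit likelihood global? Wang, Zhang and Gu leave this open at the end of their Section 2.

In this paper, we answer the first question negatively for low-degree estimators, and the second negatively without qualification. Both answers have the same source. Taking signs can spread a low-rank matrix over more singular directions than its rank, and Kronecker products amplify this effect from a constant factor to a polynomial one.

For the first question, we give a polynomial-time upper bound and a low-degree lower bound that match up to a constant factor. They place the threshold for nontrivial prediction at $N(r)d$ observations, where $r^{1.3}\lesssim N(r)\le r^2$. For the second, we show that no amount of overparameterization chosen as a function of the rank removes all spurious local minima.

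**Notation.** We write $\mathbf J_q$ for the $q\times q$ all-ones matrix, $\otimes$ for the Kronecker product, $\circ$ for the entrywise product, and $\operatorname{avg}(\mathbf A)$ for the mean of the entries of $\mathbf A$. The spectral norm is $\|\mathbf A\|_2$, and the largest row norm is $\|\mathbf A\|_{2,\infty}$. The max-norm $\|\mathbf A\|_{\max}$ is the minimum of $\|\mathbf U\|_{2,\infty}\|\mathbf V\|_{2,\infty}$ over factorizations $\mathbf A=\mathbf U\mathbf V^\top$. The stable rank is $\|\mathbf A\|_F^2/\|\mathbf A\|_2^2$. The letter $C$ denotes universal constants, and
$$\theta=2\log_2(\pi/2)>1.3 .$$

## 2 Related Work

Davenport et al. (2014) and Cai and Zhou (2013) analyzed convex estimators for one-bit matrix completion, and Klopp et al. (2015) obtained faster rates for exactly low-rank matrices. All these bounds grow with the scale of $\mathbf X^*$. Srebro et al. (2004) gave scale-free bounds for rank-constrained empirical risk minimization, without an efficient algorithm.

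Ge et al. (2016) ruled out spurious local minima for real-valued positive semidefinite completion. For general losses, such results assume a small restricted condition number (Zhu et al., 2018; Bi and Lavaei, 2020; H. Zhang et al., 2021). In matrix sensing, a larger width compensates for a larger condition number (R. Zhang, 2021). The counterexamples in these works are specially designed losses. Here the loss is the logistic likelihood, and only $\mathbf X^*$ is ours to choose.

The hardness results of Hardt et al. (2014) and Chawin and Haviv (2025) use adversarial observation patterns and require a low-rank output. Known gaps for random binary matrices come from additional structure, such as sparsity (Baldin and Berthet, 2018) or communities (Luo and Gao, 2024). That structure lowers the statistical threshold, while the rate for generic low-rank matrices remains attainable. To our knowledge, no earlier lower bound shows that the sample size $rd$ itself is insufficient in a well-specified logistic, probit or noiseless model with uniform sampling.

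The closest work in technique concerns the Kesten–Stigum threshold. Low-degree lower bounds at this threshold are known for block models (Hopkins and Steurer, 2017; Bandeira et al., 2020; Sohn and Wein, 2025; Chin et al., 2025). Bordenave et al. (2020) study the corresponding spectral threshold in matrix completion. Our Theorem 5.5 is a bound of this kind for arbitrary kernels, including noiseless ones. Its proof follows the duality approach of Schramm and Wein (2022) and Sohn and Wein (2025), with a certificate built from posterior means.

The bound $N(r)\le r^2$ is due to Forster (2002). The use of Kronecker powers of a rank-three $4\times4$ matrix to realize Hadamard sign patterns also comes from that line of work. Sherstov (2008) studies a related quantity, the statistical query dimension of halfspaces.

## 3 One-Bit Matrix Completion

We first describe the model and then give the sign patterns used in our constructions.

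### 3.1 General Problem Setup

Let $\mathbf X^*\in\mathbb R^{d\times d}$ have rank at most $r$. The labels $Z_{ij}\in\{\pm1\}$ are independent, with
$$\mathbb P(Z_{ij}=1)=f(X^*_{ij}).$$
We consider the logistic link $f(x)=1/(1+e^{-x})$, the probit link, and the noiseless model $Z_{ij}=\operatorname{sign}(X^*_{ij})$. In the noiseless model, $\mathbf X^*$ has no zero entries.

Each entry belongs to the observed set $\Omega$ independently with probability $p$, and we put $n=pd^2$. The data are $Y_{ij}=\omega_{ij}Z_{ij}$, where $\omega_{ij}$ is the indicator of $(i,j)\in\Omega$. The goal is to predict $\mathbf S^*=\operatorname{sign}(\mathbf X^*)$.

### 3.2 Illustrative Examples

#### 3.2.1 The Triangular Pattern

Let $\mathbf T_k\in\{\pm1\}^{k\times k}$ have $(a,b)$ entry $+1$ exactly when $a\ge b$. It is the sign of the rank-two matrix
$$(\mathbf A_k)_{ab}=\sin\big(\pi(a-b+\tfrac12)/k\big).$$
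Let $\mathbf P$ be the orthogonal map $(y_1,\dots,y_k)\mapsto(-y_k,y_1,\dots,y_{k-1})$. Its eigenvalues are the $k$-th roots of $-1$, and $(\mathbf I-\mathbf P)\mathbf T_k=2\mathbf I$. Hence
$$\|\mathbf T_k\|_2=\frac1{\sin(\pi/2k)}\le k,\qquad \sigma_{\min}(\mathbf T_k)\ge1. \tag{3.1}$$
The stable rank of $\mathbf T_k$ therefore tends to $\pi^2/4$, which exceeds the rank of $\mathbf A_k$.

#### 3.2.2 The Diagonal Pattern

For $q\ge3$, let $\mathbf D_q=\mathbf J_q-2\mathbf I$. Its eigenvalues are $q-2$, on the constant vector, and $-2$. It is the sign of $\mathbf J_q-q\mathbf I$, which has rank $q-1$. It is also the sign of the rank-three matrix
$$(\mathbf B_q)_{ab}=\cos(\pi/q)-\cos\big(2\pi(a-b)/q\big).$$

## 4 The Estimators

We compare four kinds of estimators.

**Exhaustive search.** Let $\widehat{\mathbf S}$ have the fewest disagreements with the observed labels, among the sign patterns of matrices of rank at most $r$ without zero entries.

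**Semidefinite programming.** Our upper bound uses the following max-norm estimator, which can be computed to any prescribed accuracy in polynomial time.

---
**Algorithm 1** Max-Norm Correlation

1. **Input:** the data $\mathbf Y$.
2. Compute a maximizer $\widehat{\mathbf W}$ of $\langle\mathbf Y,\mathbf W\rangle$ subject to $\|\mathbf W\|_{\max}\le1$.
3. **Output:** $\widehat{\mathbf W}$. Predict $+1$ at $(i,j)$ with probability $(1+\widehat W_{ij})/2$.
---

**Low-degree estimators.** A function $g(\mathbf Y)$ has *degree at most $t$* if it is a sum of functions that each depend on at most $t$ entries of $\mathbf Y$. This includes all polynomials of degree at most $t$. We place no rank constraint on the resulting estimate.

**The factorized likelihood.** For the logistic link, let
$$\mathcal L_n(\mathbf X)=\frac1n\sum_{(i,j)\in\Omega}\log\big(1+e^{-Z_{ij}X_{ij}}\big),\qquad \bar{\mathcal L}(\mathbf X)=\mathbb E\,\mathcal L_n(\mathbf X).$$
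Random guessing has expected loss $\bar{\mathcal L}(\mathbf 0)=\log2$. For a width $k$, a radius $\gamma$ and any weight $\nu\ge0$, consider
$$\min_{\mathbf U,\mathbf V\in\mathbb R^{d\times k}}\ \mathcal L_n(\mathbf U\mathbf V^\top)+\nu\|\mathbf U^\top\mathbf U-\mathbf V^\top\mathbf V\|_F^2\quad\text{subject to}\quad\|\mathbf U\|_{2,\infty},\|\mathbf V\|_{2,\infty}\le\gamma. \tag{4.1}$$
For $k=r$, this is the program of Wang, Zhang and Gu (2016), up to normalization.

## 5 Main Theory

We begin with the quantity that determines the threshold.

**Definition 5.1.** $N(r)$ is the supremum of the stable rank of $\operatorname{sign}(\mathbf W)$, over real matrices $\mathbf W$ of any dimensions with rank at most $r$ and no zero entries.

The first condition describes the random instances in our lower bounds.

**Condition 5.2** (Centered Kernel). The rows have i.i.d. latent variables $x_i$, and the columns independently have i.i.d. latent variables $y_j$. Given these,$$\mathbb E Z_{ij}=K(x_i,y_j),\qquad S^*_{ij}=\tau(x_i,y_j),$$
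where $\mathbb E\tau(x,y)=0$ and $\mathbb E_xK(x,y)=\mathbb E_yK(x,y)=0$. The integral operator with kernel $K$ has $L^2$ operator norm at most $\lambda\in(0,1]$.

The second condition produces spurious local minima.

**Condition 5.3** (Dominant Mean). Every row and column of $\mathbf S_0\in\{\pm1\}^{q\times q}$ has mean $\rho\in(0,1)$. The matrix $\mathbf H\in\{\pm1\}^{k\times k}$ is invertible, with condition number $\kappa$. With $\lambda_0=\|\mathbf S_0-\rho\mathbf J_q\|_2/q$, we have
$$\lambda_0\kappa<(1-\rho^2)\operatorname{artanh}\rho .$$

### 5.1 Results for the Generic Model

**Theorem 5.4** (Sample Threshold). For every $r$,
$$(r/2)^\theta\le N(r)\le r^2. \tag{5.1}$$
In the noiseless model, the following statements hold.

(a) For every $\mathbf X^*$ of rank at most $r$, the expected fraction of entries on which $\widehat{\mathbf S}$ differs from $\mathbf S^*$ is at most $C\sqrt{rd/n}$.

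(b) If $n\ge CN(r)d$, then for every $\mathbf X^*$ of rank at most $r$, Algorithm 1 satisfies
$$\mathbb E\operatorname{avg}(\mathbf S^*\circ\widehat{\mathbf W})\ge\frac1{16\sqrt{N(r)}}.$$

(c) If $n\le N(r)d/8$ and $r\le d^{1/20}$, there is a distribution on matrices of rank at most $r$ with the following property. For all $i,j$ and every $g$ of degree at most $d^{1/40}$,
$$\mathbb E\big[g(\mathbf Y)S^*_{ij}\big]\le Cd^{-1/20}\sqrt{\mathbb E\,g(\mathbf Y)^2}. \tag{5.2}$$

Inequality (5.2) implies $\mathbb E(g-S^*_{ij})^2\ge1-Cd^{-1/10}$, while the estimator $g=0$ has error $1$. Thus for $rd\ll n\ll r^{1.3}d$, the data determine almost all signs, but low-degree estimators gain essentially nothing from them. For $r=o(d^{1/20})$, parts (b) and (c) locate the onset of nontrivial prediction up to a constant factor.

Part (c) follows from a bound for general kernels.

**Theorem 5.5** (Low-Degree Bound). Suppose that Condition 5.2 holds, that $\lambda^{-2}\le d^{1/10}$, and that $n\le d/(4\lambda^2)$. Then (5.2) holds for all $i,j$ and every $g$ of degree at most $d^{1/40}$.

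We now turn to the landscape. Let $h(\rho)$ be the entropy, in nats, of a Bernoulli variable with parameter $(1+\rho)/2$.

**Theorem 5.6** (Spurious Local Minima). Suppose that Condition 5.3 holds. Let $\mathbf W$ have rank at most $k$ and sign pattern $\mathbf S_0\otimes\mathbf H$, and let $0<\epsilon<h(\rho)$. For $d=qkd_0$, consider the logistic model with
$$\mathbf X^*=A\,\mathbf W\otimes\mathbf J_{d_0}.$$
Fix any sufficiently large $A$, and then any sufficiently large $\gamma$; neither threshold depends on $d$ or $n$. Then $\mathbf X^*$ has a feasible factorization and $\bar{\mathcal L}(\mathbf X^*)\le\epsilon$.

Moreover, with probability at least $1-C'\sqrt{d/n}$, problem (4.1) has a local minimizer $(\mathbf U,\mathbf V)$ such that
$$\bar{\mathcal L}(\mathbf U\mathbf V^\top)\ge h(\rho)-\epsilon,$$
and whose objective value exceeds the global minimum by at least $h(\rho)-\epsilon$. The constant $C'$ does not depend on $d$ or $n$.

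### 5.2 Results for Specific Examples

#### 5.2.1 The Logistic and Probit Models

Let $r=2^m$, and let the $x_i$ and $y_j$ be independent and uniform on $[0,2\pi)^m$. Define
$$X^*_{ij}=\alpha\prod_{l=1}^m\cos(x_{il}-y_{jl}). \tag{5.3}$$
This matrix has rank at most $r$ and satisfies $\|\mathbf X^*\|_\infty\le\alpha$.

**Corollary 5.7.** Consider (5.3) with the logistic or probit link, where $4\le r\le d^{1/14}$ and $\alpha\ge r^4$. Exhaustive search gets an expected fraction at most $1/r+C\sqrt{rd/n}$ of the signs wrong. If $n\le r^\theta d/16$, every estimator of degree at most $d^{1/40}$ satisfies (5.2).

**Remark 5.8.** The factors of $\mathbf X^*/\alpha$ have i.i.d. rows $\bigotimes_l(\cos x_{il},\sin x_{il})$. These are unit vectors with second moment $\mathbf I/r$. By the matrix Chernoff bound, the condition number and the incoherence parameter of $\mathbf X^*$ are both $1+o(1)$ with high probability. So the same matrix is easy to complete from real-valued entries.

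The gap also affects the rate of convergence at larger sample sizes.

**Corollary 5.9.** Let $B$ divide $d$, let $r=2^m$ satisfy $2\le r\le(d/B)^{1/14}$, and let $n\le r^\theta Bd/4$. There is a distribution on noiseless instances of rank at most $r+3$ such that every matrix estimator $\mathbf G$ with entries of degree at most $(d/B)^{1/40}$ satisfies
$$\mathbb E\|\mathbf G-\mathbf S^*\|_F^2/d^2\ge\big(1-C(B/d)^{1/10}\big)/B .$$

For the smallest admissible $B$, this error has order $r^\theta d/n$. Exhaustive search achieves $O(rd\log d/n)$ (Srebro et al., 2004).

#### 5.2.2 Overparameterized Factorization

**Corollary 5.10.** Theorem 5.6 applies in each of the following cases.

(a) The width is any $k\ge6$, and $\mathbf X^*$ is a suitable matrix of rank $6$ with condition number at most $2$.

(b) For any $s\ge2$, the width is $k=4^m$ and $\mathbf X^*$ is a suitable matrix of rank $r=4^s3^m\le k$ with condition number $1$. In this case $\rho=(3/5)^s$.

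In both cases, all rows of $\mathbf X^*$ have the same leverage score, and so do all columns.

**Remark 5.11.** Part (a) with $k=6$ answers the question of Wang, Zhang and Gu at the exact rank. In part (b), $k=(r/4^s)^{\log_34}$, where $\log_34>1.26$. Since $h(\rho)\to\log2$ as $s\to\infty$, these local minimizers can have expected loss arbitrarily close to that of random guessing. The true matrix has loss arbitrarily close to zero.

## 6 Conclusions

In this paper, we showed that one-bit matrix completion at high signal-to-noise ratio differs from real-valued completion in two ways. Low-degree estimators need polynomially more observations than exhaustive search. The factorized likelihood also has spurious local minima that survive overparameterization.

Our sample-size lower bounds are unconditional, but they concern low-degree estimators only. Extending them to all polynomial-time algorithms is a conjecture, and the low-degree heuristic has known exceptions (Jia and Vijayaraghavan, 2026). The matching upper bound concerns prediction better than chance, rather than prediction with small error. Finally, the exact growth exponent of $N(r)$, between $\theta$ and $2$, remains open.

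## A Proofs of the Main Theory

### A.1 Proof of Theorem 5.5

By symmetry, it suffices to treat $S=S^*_{11}$. We regard a set of entries as a bipartite graph on the rows and columns, and call row $1$ and column $1$ the *roots*. For sets of entries $F$ and $H$, define
$$\Phi_F=\mathbb E[S\mid Z_F],\qquad \psi_H=\sum_{F\subseteq H}(-1)^{|H\setminus F|}\Phi_F .$$
Möbius inversion gives $\sum_{H\subseteq F}\psi_H=\Phi_F$. Also $\psi_\emptyset=\mathbb ES=0$.

Call a nonempty $H$ *admissible* if each of its components contains a root and each of its non-root vertices has degree at least two. Its *terminals* are the roots and the vertices of degree at least three. The edges of an admissible graph split uniquely into *segments*. A segment is a path, possibly closed, whose endpoints are terminals and whose interior vertices are not.

The following lemma is proved in Section C.1.

**Lemma A.1** (Decay Along Segments). If $H$ is not admissible, then $\psi_H=0$. If $H$ is admissible and has $b$ segments, then almost surely
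$$|\psi_H|\le2(16b)^b\lambda^{|H|-2b}.$$

*Proof of Theorem 5.5.* Let $t=\lfloor d^{1/40}\rfloor$ and $N=\lambda^{-2}$. Define
$$\chi_H=\prod_{e\in H}\frac{\omega_e-p}{1-p},\qquad \psi=\sum_{|H|\le t}\psi_H\chi_H .$$

Every function of degree at most $t$ is a linear combination of terms $\omega^Fu(Z_F)$, where $|F|\le t$, $\omega^F=\prod_{e\in F}\omega_e$, and $u$ is arbitrary. The indicators $\omega_e$ are independent of the labels and the latent variables, and
$$\mathbb E[\chi_H\omega^F]=p^{|F|}\mathbb 1\{H\subseteq F\}.$$
Consequently,
$$\mathbb E[\psi\,\omega^Fu(Z_F)]=p^{|F|}\,\mathbb E[\Phi_Fu(Z_F)]=\mathbb E[S\,\omega^Fu(Z_F)].$$
Thus $\mathbb E[gS]=\mathbb E[g\psi]$ for every $g$ of degree at most $t$. By Cauchy–Schwarz, it remains to show that $\mathbb E\psi^2\le Cd^{-1/10}$. The $\chi_H$ are orthogonal, so
$$\mathbb E\psi^2=\sum_{|H|\le t}\Big(\frac p{1-p}\Big)^{|H|}\mathbb E\psi_H^2. \tag{A.1}$$

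We next count admissible graphs. Suppose that $H$ has $b$ segments and $v$ non-root terminals, and put $a=b-v$. Counting segment endpoints gives $2b\ge3v+1$. Hence
$$1\le a\le t,\qquad b\le3a,\qquad v+2\le3a .$$
The number of non-root vertices is $(|H|-b)+v=|H|-a$.

Given $a$ and $b$, the graph is determined by three choices:

- the two endpoints of each segment among the $v+2$ terminals, in at most $(3a)^{2b}$ ways;
- the segment lengths $\ell_1,\dots,\ell_b\ge1$;
- the indices of the non-root vertices, in at most $d^{|H|-a}$ ways.

Whether a vertex is a row or a column is determined by any path joining it to a root.

The hypotheses give $p\le1/4$ and $\zeta:=pd\lambda^2/(1-p)\le1/2$, so $\sum_{\ell\ge1}\zeta^\ell\le1$. Substituting Lemma A.1 into (A.1), we obtain
$$
\begin{aligned}
\mathbb E\psi^2&\le\sum_{a=1}^t\sum_{b=1}^{3a}4(3a)^{2b}(16b)^{2b}N^{2b}d^{-a}\Big(\sum_{\ell\ge1}\zeta^\ell\Big)^b\\
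&\le\sum_{a=1}^t12a\Big(\frac{(144t^2N)^6}{d}\Big)^a .
\end{aligned}
$$
Since $(t^2N)^6\le d^{9/10}$, the last sum is at most $Cd^{-1/10}$ once $d$ exceeds a universal constant. For smaller $d$, (5.2) is trivial. ∎

### A.2 Proof of Theorem 5.4

*Proof of (5.1).* The upper bound is Lemma D.1. For the lower bound, let $m=\lfloor\log_2r\rfloor$. The matrix $\mathbf A_k^{\otimes m}$ has rank $2^m\le r$ and sign pattern $\mathbf T_k^{\otimes m}$. By (3.1), this pattern has stable rank $(k\sin(\pi/2k))^{2m}$. Letting $k\to\infty$ gives
$$N(r)\ge(\pi/2)^{2m}\ge(r/2)^\theta .$$

*Proof of (a).* This is Lemma D.3 with $\mathbf Z=\mathbf S^*$.

*Proof of (b).* Let $\Gamma=\max\{\operatorname{avg}(\mathbf S^*\circ\mathbf W):\|\mathbf W\|_{\max}\le1\}$. By semidefinite duality, there are $a_i,b_j\ge0$ with
$$\sum_ia_i+\sum_jb_j=\Gamma d^2,\qquad \operatorname{diag}(\mathbf a,\mathbf b)\succeq\frac12\begin{bmatrix}\mathbf 0&\mathbf S^*\\\mathbf S^{*\top}&\mathbf 0\end{bmatrix}.$$
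At least $d/2$ rows have $a_i\le2\Gamma d$, and at least $d/2$ columns have $b_j\le2\Gamma d$. Let $\mathbf S'$ be the submatrix of $\mathbf S^*$ on these rows and columns. The semidefinite inequality gives $\|\mathbf S'\|_2\le4\Gamma d$.

On the other hand, $\mathbf S'$ is the sign of a matrix of rank at most $r$, so $\|\mathbf S'\|_2\ge d/(2\sqrt{N(r)})$. Therefore $\Gamma\ge1/(8\sqrt{N(r)})$.

Lemma D.2 with $\phi(x,z)=xz$ now yields
$$\mathbb E\operatorname{avg}(\mathbf S^*\circ\widehat{\mathbf W})\ge\Gamma-C\sqrt{d/n},$$
which proves (b).

*Proof of (c).* Choose $\mathbf W\in\mathbb R^{d_1\times d_2}$ as in Definition 5.1, such that its sign pattern $\mathbf S$ has stable rank $N\ge N(r)/2$. Give each row $i$ a uniform index $a_i\in\{1,\dots,d_1\}$ and an independent uniform sign $u_i$. Give each column an index $b_j\in\{1,\dots,d_2\}$ and a sign $v_j$ in the same way. Set
$$X^*_{ij}=u_iv_jW_{a_ib_j}.$$
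This matrix has rank at most $r$. Condition 5.2 holds with $K=\tau=uvS_{ab}$ and
$$\lambda=\|\mathbf S\|_2/\sqrt{d_1d_2}=N^{-1/2}.$$
Since $N\le r^2\le d^{1/10}$ and $n\le Nd/4$, Theorem 5.5 applies. ∎

### A.3 Proof of Theorem 5.6

A label with mean $K$ has expected logistic loss
$$\ell(x;K)=\log\big(2\cosh(x/2)\big)-Kx/2 .$$
Put $\mathbf S=\mathbf S_0\otimes\mathbf H$. For $qk\times qk$ matrices, define
$$\mathcal G_\infty(\mathbf X)=\operatorname{avg}\ell(X_{ab};S_{ab}),\qquad \mathcal G_A(\mathbf X)=\operatorname{avg}\ell\big(X_{ab};\tanh(AW_{ab}/2)\big).$$
Let $\beta=2\operatorname{artanh}\rho$ and $\mathbf X^\circ=\beta\mathbf J_q\otimes\mathbf H$. This matrix has rank $k$. It assigns probability $(1+\rho)/2$ to a prediction that is correct on exactly that fraction of the entries. Hence $\mathcal G_\infty(\mathbf X^\circ)=h(\rho)$.

The following lemma is proved in Section C.2.

**Lemma A.2** (Local Growth). Under Condition 5.3, there are $\delta,c_0>0$ such that
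$$\mathcal G_\infty(\mathbf X)\ge h(\rho)+c_0\|\mathbf X-\mathbf X^\circ\|_F^2$$
whenever $\operatorname{rank}(\mathbf X)\le k$ and $\|\mathbf X-\mathbf X^\circ\|_F\le\delta$.

*Proof of Theorem 5.6.* Let $c=\min\{c_0\delta^2/5,\epsilon/4\}$. For all sufficiently large $A$, we have $\mathcal G_A(A\mathbf W)\le c$, and $|\mathcal G_A-\mathcal G_\infty|\le c$ on the ball of radius $\delta$ around $\mathbf X^\circ$.

The singular value decompositions of $\mathbf X^*$ and $\mathbf X^\circ\otimes\mathbf J_{d_0}$ give width-$k$ factorizations with $\mathbf U^\top\mathbf U=\mathbf V^\top\mathbf V$. Their row norms do not depend on $d_0$. Take $\gamma$ large enough that both are feasible.

For a $d\times d$ matrix $\mathbf X$, let $\Pi(\mathbf X)$ be the $qk\times qk$ matrix of its averages over the $d_0\times d_0$ blocks. Block averaging multiplies $\mathbf X$ on the left and right by fixed matrices, and $\ell$ is convex in $x$. Therefore
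$$\operatorname{rank}\Pi(\mathbf X)\le\operatorname{rank}\mathbf X,\qquad \bar{\mathcal L}(\mathbf X)\ge\mathcal G_A(\Pi(\mathbf X)). \tag{A.2}$$
The second inequality is an equality when $\mathbf X$ is constant on blocks.

Let $F(\mathbf U,\mathbf V)$ be the objective in (4.1) minus the constant $c_\Omega=(|\Omega|/n-1)\log2$. Apply Lemma D.2 with $\phi(x,z)=\log(1+e^{-zx})-\log2$, followed by Markov's inequality. With probability at least $1-C\gamma^2c^{-1}\sqrt{d/n}$, every feasible pair satisfies
$$|\mathcal L_n(\mathbf U\mathbf V^\top)-c_\Omega-\bar{\mathcal L}(\mathbf U\mathbf V^\top)|\le c .$$
We work on this event.

Minimize $F$ over the compact set of feasible pairs with $\|\Pi(\mathbf U\mathbf V^\top)-\mathbf X^\circ\|_F\le\delta$. At the balanced factorization of $\mathbf X^\circ\otimes\mathbf J_{d_0}$, we have $F\le h(\rho)+2c$. When the distance equals $\delta$, (A.2) and Lemma A.2 give $F\ge h(\rho)+3c$. So the minimizer has distance strictly less than $\delta$, and it is a local minimizer of (4.1).

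At this minimizer, the same bounds give $\bar{\mathcal L}\ge h(\rho)-c$ and $F\ge h(\rho)-2c$. At the balanced factorization of $\mathbf X^*$, we have $F\le2c$. Since $4c\le\epsilon$, the theorem follows. ∎

## B Proofs of Specific Examples

### B.1 Proof of Corollary 5.7

Here $\tau(x,y)=\prod_l\operatorname{sign}\cos(x_l-y_l)$ and $K=2f(X^*)-1$. Adding $\pi$ to one coordinate of $x$ or $y$ changes the sign of both kernels, so both are centered.

Both are also convolution kernels. The Fourier coefficients of $\operatorname{sign}\cos$ have modulus $2/(\pi|j|)$ at odd frequencies $j$, and vanish at even ones. Hence $\tau$ has operator norm $(2/\pi)^m$.

Both links satisfy $2f(-u)\le u^{-1/2}$ for $u>0$. For uniform $z$, the bound $|\cos z|\ge(2/\pi)\operatorname{dist}(z,\pi/2+\pi\mathbb Z)$ gives $\mathbb E|\cos z|^{-1/2}\le2$. Thus
$$\mathbb E|K-\tau|=2\,\mathbb Ef(-|X^*_{11}|)\le\alpha^{-1/2}2^m\le1/r. \tag{B.1}$$
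The operator norm of a convolution is at most the $L^1$ norm of its kernel, and $1/r\le(2/\pi)^m$. So Condition 5.2 holds with $\lambda=2(2/\pi)^m<1$. Then $\lambda^{-2}=r^\theta/4\le d^{1/10}$, and Theorem 5.5 gives the lower bound.

By (B.1), a label differs from its true sign with probability at most $1/(2r)$. Lemma D.3 gives the bound for exhaustive search. ∎

### B.2 Proof of Corollary 5.9

Divide the rows and the columns into $B$ equal groups, and let $b(i)$ be the group of index $i$. Set
$$X^*_{ij}=\prod_{l=1}^m\cos(x_{il}-y_{jl})-2\big(b(i)-b(j)\big)^2 .$$
The rank is at most $r+3$, and every label outside the diagonal blocks equals $-1$.

Each diagonal block satisfies Condition 5.2, with dimension $d/B$ and $\lambda^{-2}=r^\theta$. Its expected sample size is $n/B^2\le r^\theta(d/B)/4$. The data outside a block are independent of that block, and fixing them does not increase the degree of an estimator.

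Theorem 5.5 therefore gives mean squared error at least $1-C(B/d)^{1/10}$ at every entry of a diagonal block. These entries form a fraction $1/B$ of the matrix. ∎

### B.3 Proof of Corollary 5.10

*Part (a).* Let $q=\lceil e^{k+1}\rceil+1$, and take
$$\mathbf S_0=\mathbf D_q,\qquad\mathbf H=\mathbf T_k,\qquad\mathbf W=\mathbf B_q\otimes\mathbf A_k .$$
Then $\rho=1-2/q$ and $\lambda_0=2/q$, and (3.1) gives $\kappa\le k$. Condition 5.3 holds because
$$(1-\rho^2)\operatorname{artanh}\rho=\frac2q\Big(1-\frac1q\Big)\log(q-1)>\frac{2k}q .$$

The nonzero singular values of $\mathbf B_q$ are $q\cos(\pi/q)$, $q/2$ and $q/2$. Those of $\mathbf A_k$ are $k/2$ and $k/2$. So $\mathbf W$ has rank $6$ and condition number at most $2$. The singular spaces of the two factors are spanned by a constant vector and by sine–cosine pairs of equal norm, so the leverage scores are constant.

*Part (b).* Take
$$\mathbf S_0=\mathbf D_5^{\otimes s},\qquad\mathbf H=\mathbf D_4^{\otimes m},\qquad\mathbf W=(\mathbf J_5-5\mathbf I)^{\otimes s}\otimes(\mathbf J_4-4\mathbf I)^{\otimes m}.$$
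Then $\rho=(3/5)^s$, $\lambda_0=2\rho/3$ and $\kappa=1$. Since $\rho^2<1/3$,
$$(1-\rho^2)\operatorname{artanh}\rho\ge(1-\rho^2)\rho>2\rho/3,$$
so Condition 5.3 holds. Finally, $\mathbf W$ is a multiple of an orthogonal projection of rank $4^s3^m$ with constant diagonal. ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma A.1

Fix a value of $Z_H$ that has positive probability. Write $K_e=K(x_i,y_j)$ for $e=(i,j)$, and let $\mathbb E_0$ denote integration over the prior of the latent variables. For $F\subseteq H$, Bayes' formula gives
$$\Phi_F=\frac{\mathbb E_0\big[\tau(x_1,y_1)\prod_{e\in F}(1+Z_eK_e)\big]}{\mathbb E_0\prod_{e\in F}(1+Z_eK_e)}. \tag{C.1}$$

*Inadmissible graphs.* Suppose an edge $e\in H$ has a non-root endpoint of degree one. Integrating over that endpoint replaces the factor of $e$ in (C.1) by $1$. Suppose instead that $e$ lies in a component without a root. Then the factors from that component cancel between the numerator and the denominator. In either case, $\Phi_F=\Phi_{F\setminus\{e\}}$ for all $F\subseteq H$, so $\psi_H=0$.

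*Reduction to segments.* Let $H$ be admissible, with segments of lengths $\ell_1,\dots,\ell_b$. Expand the factors belonging to segment $s$, and integrate over its interior vertices. Every nonempty proper subset of its edges meets some interior vertex exactly once. Such terms vanish because $K$ is centered.

The segment therefore contributes $1$ to (C.1), unless it lies entirely in $F$. In that case it contributes $1+\varepsilon_s$, where $\varepsilon_s$ is a function of the latent variables at its endpoints. Up to sign, $\varepsilon_s$ is the kernel of a product of $\ell_s$ operators, each equal to $K$ or its adjoint. Hence
$$|\varepsilon_s|\le\lambda^{\ell_s-2}. \tag{C.2}$$
For $\ell_s\ge2$, this follows from Cauchy–Schwarz, since the two end factors have $L^2$ norm at most $1$. For $\ell_s=1$, it follows from $|K|\le1$.

Define
$$\Psi(z_1,\dots,z_b)=\frac{\mathbb E_0\big[\tau(x_1,y_1)\prod_s(1+z_s\varepsilon_s)\big]}{\mathbb E_0\prod_s(1+z_s\varepsilon_s)}.$$
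Then $\Phi_F=\Psi(z)$, where $z_s$ indicates whether segment $s$ lies in $F$. In the sum defining $\psi_H$, the signs of the proper subsets of a segment add up to $-1$. Thus
$$\psi_H=\sum_{z\in\{0,1\}^b}(-1)^{b-|z|}\Psi(z). \tag{C.3}$$

*Bounding the mixed difference.* Let $R_s=1/(4b\lambda^{\ell_s-2})$. Call segment $s$ *long* if $R_s\ge2$, and *short* otherwise.

Fix $z_s\in\{0,1\}$ for the short segments. The product of their factors is proportional to the likelihood of part of $Z_H$. After normalization, it defines a probability measure, which we use in both the numerator and the denominator of $\Psi$.

Let the remaining variables be complex, with $|z_s|\le R_s$. By (C.2),
$$\Big|\prod_{s\text{ long}}(1+z_s\varepsilon_s)-1\Big|\le e^{1/4}-1<\tfrac13 .$$
So $\Psi$ is holomorphic on a neighborhood of this polydisc, and $|\Psi|\le2$ on the polydisc. By Cauchy's estimates, the Taylor coefficient of $\prod_sz_s^{j_s}$ has modulus at most $2\prod_sR_s^{-j_s}$.

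The mixed difference in the long variables is the sum of the coefficients with every $j_s\ge1$. Its modulus is therefore at most
$$2\prod_{s\text{ long}}\frac1{R_s-1}\le2\prod_{s\text{ long}}8b\lambda^{\ell_s-2}.$$
Summing over each short variable in (C.3) costs a further factor $2\le16b\lambda^{\ell_s-2}$. Multiplying these bounds and using $\sum_s\ell_s=|H|$ proves the lemma. ∎

### C.2 Proof of Lemma A.2

Let $\mathcal G=(qk)^2\mathcal G_\infty$. Since $\tanh(\beta/2)=\rho$ and $\mathbf H$ has entries $\pm1$, the gradient at $\mathbf X^\circ$ is
$$\mathbf R=-\tfrac12(\mathbf S_0-\rho\mathbf J_q)\otimes\mathbf H .$$
The Hessian there is $w$ times the identity, where $w=(1-\rho^2)/4$.

The rows and columns of $\mathbf S_0-\rho\mathbf J_q$ sum to zero. So the row and column spaces of $\mathbf R$ are orthogonal to those of $\mathbf X^\circ$. Moreover,
$$\|\mathbf R\|_2=\tfrac12q\lambda_0\|\mathbf H\|_2,\qquad \sigma_k(\mathbf X^\circ)=\beta q\,\sigma_{\min}(\mathbf H).$$
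Condition 5.3 says exactly that $\|\mathbf R\|_2<w\,\sigma_k(\mathbf X^\circ)$. Choose $w'<w$ for which this inequality still holds.

By the Eckart–Young theorem, $\mathbf X^\circ$ is a best rank-$k$ approximation of $\mathbf X^\circ-\mathbf R/w'$. For every $\mathbf X=\mathbf X^\circ+\boldsymbol\Delta$ of rank at most $k$, this means
$$\langle\mathbf R,\boldsymbol\Delta\rangle+\tfrac{w'}2\|\boldsymbol\Delta\|_F^2\ge0 .$$
Taylor's theorem then gives
$$\mathcal G(\mathbf X)-\mathcal G(\mathbf X^\circ)\ge\tfrac{w-w'}2\|\boldsymbol\Delta\|_F^2-C\|\boldsymbol\Delta\|_F^3,$$
which proves the lemma for small enough $\delta$. ∎

## D Other Auxiliary Lemmas

**Lemma D.1** (Forster, 2002). If $\mathbf S\in\{\pm1\}^{d_1\times d_2}$ is the sign of a rank-$r$ matrix without zero entries, then $\|\mathbf S\|_2\ge\sqrt{d_1d_2}/r$.

The next two lemmas are standard (Srebro and Shraibman, 2005; Srebro et al., 2004). We include the arguments for our sampling model.

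**Lemma D.2.** Let $\phi(x,z)$ be $1$-Lipschitz in $x$, with $\phi(0,z)=0$. For fixed $\mathbf X^*$,
$$\mathbb E\sup_{\|\mathbf X\|_{\max}\le M}\Big|\frac1n\sum_{e\in\Omega}\phi(X_e,Z_e)-\frac1{d^2}\sum_e\mathbb E\phi(X_e,Z_e)\Big|\le CM\sqrt{\frac dn}.$$

*Proof.* Let $\xi_e$ be independent uniform signs. Symmetrization, the contraction principle and Grothendieck's inequality bound the left side by
$$\frac{CM}n\,\mathbb E\max_{\mathbf u,\mathbf v\in\{\pm1\}^d}\sum_{(i,j)\in\Omega}\xi_{ij}u_iv_j .$$
Given $\Omega$, this is a maximum of $4^d$ sub-Gaussian variables with variance proxy $|\Omega|$. Its expectation is thus at most $C\sqrt{dn}$. ∎

**Lemma D.3.** Let $\mathbf X^*$ have rank at most $r$ and no zero entries. Let $\eta$ be the average of $\mathbb P(Z_e\ne S^*_e)$ over all entries. Then the expected fraction of entries with $\widehat S_e\ne S^*_e$ is at most $2\eta+C\sqrt{rd/n}$.

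*Proof.* By Warren (1968), $M\ge v$ quadratic polynomials in $v$ real variables realize at most $(8eM/v)^v$ strict sign patterns. Taking $v=2rd$ shows that the class searched by $\widehat{\mathbf S}$ has VC dimension at most $16rd$.

By symmetrization and the VC bound on Rademacher averages, the number of observed disagreements, divided by $n$, has expected uniform deviation at most $C\sqrt{rd/n}$ from its mean. Hence $\widehat{\mathbf S}$ disagrees with a fresh label at a uniform entry with probability at most $\eta+C\sqrt{rd/n}$. That label disagrees with $\mathbf S^*$ with probability $\eta$. ∎

## References

- N. Baldin and Q. Berthet (2018). Optimal link prediction with matrix logistic regression. arXiv:1803.07054.
- A. Bandeira, J. Banks, D. Kunisky, C. Moore and A. Wein (2020). Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. arXiv:2008.12237.
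- Y. Bi and J. Lavaei (2020). Global and local analyses of nonlinear low-rank matrix recovery problems. arXiv:2010.04349.
- C. Bordenave, S. Coste and R. Nadakuditi (2020). Detection thresholds in very sparse matrix completion. arXiv preprint.
- T. Cai and W.-X. Zhou (2013). A max-norm constrained minimization approach to 1-bit matrix completion. *JMLR*.
- D. Chawin and I. Haviv (2025). New hardness results for low-rank matrix completion. arXiv:2506.18440.
- B. Chin, E. Mossel, Y. Sohn and A. Wein (2025). Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*.
- M. Davenport, Y. Plan, E. van den Berg and M. Wootters (2014). 1-bit matrix completion. *Information and Inference*.
- J. Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*.
- R. Ge, J. Lee and T. Ma (2016). Matrix completion has no spurious local minimum. *NIPS*.
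- M. Hardt, R. Meka, P. Raghavendra and B. Weitz (2014). Computational limits for matrix completion. *COLT*.
- S. Hopkins and D. Steurer (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.
- H. Jia and A. Vijayaraghavan (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
- O. Klopp, J. Lafond, E. Moulines and J. Salmon (2015). Adaptive multinomial matrix completion. *Electronic Journal of Statistics*.
- Y. Luo and C. Gao (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Annals of Statistics*.
- B. Recht (2011). A simpler approach to matrix completion. *JMLR*.
- T. Schramm and A. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*.
- A. Sherstov (2008). Halfspace matrices. *Computational Complexity*.
- Y. Sohn and A. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
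- N. Srebro, N. Alon and T. Jaakkola (2004). Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*.
- N. Srebro and A. Shraibman (2005). Rank, trace-norm and max-norm. *COLT*.
- L. Wang, X. Zhang and Q. Gu (2016). A unified computational and statistical framework for nonconvex low-rank matrix estimation. arXiv preprint.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*.
- H. Zhang, Y. Bi and J. Lavaei (2021). General low-rank matrix optimization: geometric analysis and sharper bounds. arXiv:2104.10356.
- R. Zhang (2021). Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790.
- Z. Zhu, Q. Li, G. Tang and M. Wakin (2018). Global optimality in low-rank matrix optimization. *IEEE Transactions on Signal Processing*.
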